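\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Indep}{Indep}
\DeclareMathOperator{\Fixed}{Fixed}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Cryptogenography When Nobody Knows the Secret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Each of $n$ people is a leaker with probability $b$, independently of the others. Each leaker has her own copy of a uniformly random bit string, in which every bit is independently correct with probability $(1+\rho)/2$. They want to make the whole string public, while an observer who also learns the string assigns probability at most $c\in(b,1)$ to each of them being a leaker. We show that if this requirement may fail with vanishing probability, the noise costs nothing: for every fixed $\rho>0$ the capacity is the same as for leakers who know the string exactly. This remains true as $\rho\to0$, down to a sharp threshold at $bcn\rho^2=2\ln n$, below which the capacity is $0$. If instead the requirement must hold after every possible transcript, every fixed $\rho\in(0,1)$ gives a strictly smaller capacity, which is of order $\rho$ for small $\rho$. Under this stronger requirement, $\log^*n-O(1)$ rounds of communication are necessary and sufficient for a positive rate.

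\section{Introduction}
In the story that opens \cite{Jak14}, a few Londoners know the password that shuts down the supercomputer Eve. They must get it to Frank, although Eve hears everything, breaks every cipher, and executes anyone whose guilt is beyond reasonable doubt. They succeed by dropping hints, which the rest of the city could also have dropped by chance.

Suppose now that the Londoners only caught a glimpse of the password. Each of them remembers each bit correctly with probability $51\%$, and they make their mistakes independently. Frank still needs every bit. This looks much harder. The optimal protocol in \cite{Jak14} has the leakers encode the password with an error correcting code, but now none of them can compute the codeword. A leaker cannot even tell how much danger she is in, since that depends on whether her hints were true. How much of the leakers' capacity survives?

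The answer depends on a distinction that makes no difference when the leakers know the secret. If they accept a vanishing risk that somebody is convicted, they keep all of the capacity. If they accept no risk, they do not.

\subsection{Previous Work and Our Results}
Cryptogenography was introduced by Brody, Jakobsen, Scheder and Winkler \cite{Brody14}, for one leaker and one bit, and Doerr and K\"unnemann \cite{DK16} improved the bounds for two players. Jakobsen \cite{Jak14,Jak16} considered many leakers. He showed that if each person leaks independently with probability $b$, and nobody's posterior probability of leaking may exceed $c$, then the capacity is
\[C(b,c)=\frac{-b\log(1-c)+c\log(1-b)}{c}\]
bits per person. The value is the same for \emph{safe} protocols, which always respect the limit $c$, and for \emph{risky} protocols, which respect it with high probability. One round of messages is enough. Jakobsen and Orlandi \cite{JO15} study a computational version. The last section of \cite{Jak14} mentions that players could have other kinds of knowledge, but we know of no capacity result for leakers who are uncertain about the secret.

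We give each leaker an independent noisy copy of the secret, with correlation $\rho$ in each bit. For independent leakers and $0<b<c<1$ we prove the following.
\begin{itemize}
\item Suppose that $bcn\rho^2/(2\ln n)$ tends to $\beta\in[0,\infty]$. The risky capacity is $C(b,c)$ if $\beta>1$, and $0$ if $\beta<1$ (Theorem \ref{theo:risky}). The protocol is explicit and uses no codebook.
\item For fixed $\rho\in(0,1)$ the safe capacity is strictly between $0$ and $C(b,c)$. It is $\Theta(\rho)$ for $\rho\le1/2$ (Theorem \ref{theo:safe}).
\item For fixed $\rho\in(0,1)$, the longest secret that can be leaked safely in $r$ rounds has $\Theta(n/\ell_r(n))$ bits, where $\ell_r$ is the $r$ times iterated logarithm, truncated below at $1$ (Theorem \ref{theo:rounds}).
\end{itemize}
If the leakers simply published their copies, majority votes would have the usual threshold $bn\rho^2=2\ln n$. So anonymity moves the threshold by exactly a factor $c$. Just above it, a leaker has only $O(\log n)$ bits of information about a secret of length $\Theta(n)$, and yet she is as useful as one who knows all of it. The full capacity also survives when the number of leakers is fixed and known (Corollary \ref{coro:fixed}).

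Recovering a source from agents with independent noisy observations is the CEO problem \cite{BZV96}. Versions with local privacy constraints, and the role of interaction in them, are studied in \cite{DR19,ACST20,ACST22,BDS20}. Those constraints hide what an agent observed. Ours hides whether she observed anything, and it allows her to publish many bits of her copy unchanged.

Our risky protocol combines the equality case of Jakobsen's suspicion bound with sequential feedback in the spirit of \cite{Hor63,SF11}. Lemma \ref{lemm:cut} and Corollary \ref{coro:fixed} adapt arguments from \cite{Jak14}. Lemma \ref{lemm:smooth} is a discrete relative of the semi-log-convexity of Gaussian smoothing used in \cite{EL18}. Iterated logarithms are known to govern the number of rounds in sparse set disjointness \cite{ST13} and in finding the most biased coin \cite{AAAK17}.

\subsection{Paper Outline}
Section \ref{sec:prelim} defines the model and recalls what we need from \cite{Jak14}. Section \ref{sec:risky} determines the risky capacity on both sides of the threshold. Section \ref{sec:safe} treats safe protocols and their number of rounds. Section \ref{sec:open} lists what we have not settled.

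\section{Preliminaries}\label{sec:prelim}
We write $\log$ for the base-$2$ logarithm and $y_+$ for $\max(y,0)$. Let $\ell_0(y)=y$ and $\ell_r(y)=\max(1,\ln\ell_{r-1}(y))$, and let $\log^*y$ be the least $r$ with $\ell_r(y)=1$. For $x\in\{-1,1\}^h$, the string $x^j$ is $x$ with bit $j$ flipped. The Kullback--Leibler divergence $\mathrm{KL}$ is measured in nats, and $\chi^2(\alpha\|\alpha')=\sum\alpha^2/\alpha'-1$.

Besides the inequalities of Hoeffding, Chernoff and Fano, we use Freedman's inequality \cite{Fre75}. It says that a martingale which starts at $0$, has increments bounded by $M$, and has total conditional variance at most $V$, reaches absolute value $t$ with probability at most $2\exp(-t^2/(2V+2Mt/3))$.

We also use the following consequence of Schur's product theorem. If $0\preceq B_i\preceq A_i$ are Hermitian matrices, then the entrywise product of the $B_i$ is $\preceq$ the entrywise product of the $A_i$.

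\subsection{Model}
The secret $X$ is uniform on $\{-1,1\}^h$. There are $n$ players, and $L_i\in\{0,1\}$ indicates whether player $i$ is a leaker. The other players are called innocent. The vector $L$ is independent of $X$. Except in Section \ref{sec:fixed} it has the distribution $\Indep_b$, which means that the $L_i$ are independent with mean $b$. We fix $0<b<c<1$ throughout.

Given $X$ and $L$, let $Y_{ij}$ be independent signs with $\E Y_{ij}=\rho X_j$, where $0<\rho\le1$. A leaker $i$ sees her copy $Y_i=(Y_{i1},\dots,Y_{ih})$. An innocent player sees only that she is innocent.

For each partial transcript, a \emph{protocol} says whether to stop and who speaks next. It gives one distribution for the message if the speaker is innocent, and one for each possible copy if she is a leaker. Alphabets are finite and the length is bounded. Frank's guess is a function $D$ of the transcript $T$. Eve knows the protocol, $T$ and $X$, so she computes
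\[p_i(t,x)=\Pr(L_i=1\mid T=t,X=x).\]
We use the same notation for partial transcripts, and usually omit the arguments.

In an \emph{$r$-round} protocol every player sends one message in each round, and the distributions depend on the transcript only through earlier rounds. By adding dummy messages, we can view any protocol as an $r$-round protocol for some $r$.

\begin{defi}
A protocol is a \emph{risky $(c,\epsilon)$-protocol} if for every $x$, given $X=x$, there is probability at least $1-\epsilon$ that $D(T)=x$ and $p_i(T,x)\le c$ for all $i$. It is \emph{safe} if in addition $p_i(t,x)\le c$ for all $i$ and all $(t,x)$ of positive probability.
\end{defi}

\begin{defi}
Let $\rho=\rho(n)$. A rate $R$ is \emph{riskily/safely achievable} if for every $\epsilon>0$ there are arbitrarily large $n$ with a risky/safe $(c,\epsilon)$-protocol for $h=\lceil Rn\rceil$. The \emph{risky/safe capacity} is the supremum of these rates.
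\end{defi}

For $\rho=1$ these are the definitions of \cite{Jak14}. Private memory adds nothing to the model, since a player can resample her earlier coins conditioned on what she has said. Hence leakers can add noise to their copies and run a protocol designed for a smaller $\rho$. In particular, the upper bounds for $\rho=1$ hold for all $\rho$.

\begin{theo}[Jakobsen {\cite[Theorem 4 and Section 4]{Jak14}}]\label{theo:jak}
Every protocol satisfies
\[I(X;T)\le\sum_{i=1}^n\bigl(\E[-\log(1-p_i(T,X))]+\log(1-b)\bigr).\]
For $\rho=1$, the safe and the risky capacity are both $C(b,c)$.
\end{theo}

The quantity $-\log(1-p_i)$ is called the \emph{suspicion} of player $i$.

For a partial transcript $t$, let $a_i(t)$ be the product of the probabilities of the messages of player $i$ if she is innocent. Let $w_i(t,y)$ be the same product if she is a leaker with copy $y$. Put
\[f_i(t,x)=\E[w_i(t,Y_i)\mid X=x],\qquad g_i(t,x)=(1-b)a_i(t)+bf_i(t,x).\]

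\begin{lemm}\label{lemm:prod}
Given $X=x$, the transcript starts with $t$ with probability $\prod_ig_i(t,x)$. Given this and $X=x$, the pairs $(L_i,Y_i)$ are independent, and the distribution of $(L_i,Y_i)$ changes only when player $i$ speaks. Moreover,
\[p_i=\frac{bf_i(t,x)}{(1-b)a_i(t)+bf_i(t,x)}.\]
\end{lemm}
\begin{proof}
Given $X=x$ the pairs are independent. Given all of them, the probability of $t$ is $\prod_{i:L_i=0}a_i(t)\prod_{i:L_i=1}w_i(t,Y_i)$, which has one factor for each pair. Now apply Bayes' Theorem.
\end{proof}

\section{Risky leakage}\label{sec:risky}

\subsection{Below the threshold}
A player who is a leaker with probability $c$ provides evidence of amplitude $c\rho$ about each bit, and there can be about $bn/c$ such players. This suggests the signal-to-noise ratio $bcn\rho^2$. The difficulty is that an interactive protocol might arrange for its errors on different bits to happen together. To rule this out, we first remove the transcripts where somebody is too suspicious.

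\begin{lemm}\label{lemm:cut}
Fix a risky $(c,\epsilon)$-protocol, a value $x$, and $c'\in(c,1)$. Using independent coins, we can turn $T$ into a transcript $T^*$ that is either equal to $T$ or ends in a special symbol $\bot$, such that the following hold given $X=x$.
\begin{enumerate}
\item Given $T^*$, the pairs $(L_i,Y_i)$ are independent and $\Pr(L_i=1\mid T^*)\le c'$.
\item $T^*$ ends in $\bot$ with probability at most $\epsilon(1-c)/(c'-c)$.
\end{enumerate}
\end{lemm}
\begin{proof}
We go through the transcript in order. Suppose that player $i$ is about to speak, that $p_i\le c'$, and that some of her messages would make $p_i>c'$. Replace those messages by $\bot$, and replace every other message by $\bot$ with probability $\lambda$. The probability that $L_i=1$ given $\bot$ is above $c'$ for $\lambda=0$, and at most $c'$ for $\lambda=1$. Choose $\lambda$ to make it exactly $c'$. Everything after $\bot$ is deleted.

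The result is the transcript of a protocol, so the first claim follows from Lemma \ref{lemm:prod}. Given that player $i$ produced $\bot$, the value $p_i(T,x)$ has mean $c'$. It therefore exceeds $c$ with probability at least $(c'-c)/(1-c)$, which gives the second claim.
\end{proof}

\begin{prop}\label{prop:below}
If $bcn\rho^2/(2\ln n)\to\beta<1$, then no rate $R>0$ is riskily achievable.
\end{prop}
\begin{proof}
Choose $c'\in(c,1)$ with $\beta c'/c<1$, and choose $\epsilon$ with $\epsilon+\epsilon(1-c)/(c'-c)<1/3$. Suppose that there is a risky $(c,\epsilon)$-protocol with $h=\lceil Rn\rceil$ and $n$ large.

Let $P^x$ be the distribution of an execution given $X=x$. Let $P^x_j$ be the distribution we get if bit $j$ of every leaker's copy is instead a uniform sign. We will show that $T^*$ has almost the same distribution under $P^x$ as under $\frac1h\sum_jP_j^x$. Fix $x$, and take expectations under $P^x$. Put
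\[\xi_{ij}=\frac1{1+\rho x_jY_{ij}}-1,\qquad Z_{ij}=\E[L_i\xi_{ij}\mid T^*].\]
The $\xi_{ij}$ are independent, with mean $0$ and variance $\sigma^2=\rho^2/(1-\rho^2)$, and $|\xi_{ij}|\le2\rho$. The density of $P_j^x$ with respect to $P^x$ is $\prod_i(1+L_i\xi_{ij})$. By Lemma \ref{lemm:cut}, the density of the distribution of $T^*$ is then $\prod_i(1+Z_{ij})$. For complex $z$ define
\[G(z)=\sum_{j=1}^h\Bigl(\prod_{i=1}^n(1+zZ_{ij})-1\Bigr).\]
Our goal is $\E|G(1)|=o(h)$.

We use two facts. Since the pairs are independent both before and after conditioning on $T^*$, any functions $F_i$ satisfy
\begin{equation}\label{eq:factor}
\E\prod_i\E[F_i(L_i,Y_i)\mid T^*]=\prod_i\E F_i(L_i,Y_i).
\end{equation}
Next, write $Z_i$ and $\xi_i$ for the column vectors indexed by $j$. Since $\Pr(L_i=1\mid T^*)\le c'$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:dilute}
Z_iZ_i^{\top}\preceq c'\,\E[L_i\xi_i\xi_i^{\top}\mid T^*].
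\end{equation}
Let $S=nbc'\sigma^2/(1-4\rho)=(2\beta c'/c+o(1))\ln n$.

For $0\le\re z\le2$ we have
\[|1+zZ_{ij}|\le1+(\re z)Z_{ij}+\frac{(\im z)^2Z_{ij}^2}{2(1-4\rho)}.\]
We bound $Z_{ij}^2$ by the diagonal of (\ref{eq:dilute}) and apply (\ref{eq:factor}). This gives
\begin{equation}\label{eq:L1}
\E|G(z)|\le2h\,e^{(\im z)^2S/2}.
\end{equation}
For the second moment, (\ref{eq:dilute}) shows that $(\one+zZ_i)(\one+zZ_i)^*\preceq A_i$, where
\[A_i=\one\one^{\top}+zZ_i\one^{\top}+\bar z\one Z_i^{\top}+|z|^2c'\,\E[L_i\xi_i\xi_i^{\top}\mid T^*].\]
By Schur's theorem, $|G(z)+h|^2$ is at most the sum of the entries of the entrywise product of the $A_i$. We have $\E A_i=\one\one^{\top}+|z|^2bc'\sigma^2I$. By (\ref{eq:factor}), that sum has expectation at most $h^2+he^{|z|^2S}$, and $\E G(z)=0$. Thus
\begin{equation}\label{eq:L2}
\E|G(z)|\le\bigl(\E|G(z)|^2\bigr)^{1/2}\le\sqrt h\,e^{|z|^2S/2}.
\end{equation}

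On its own, (\ref{eq:L2}) loses a factor $2$ in the threshold, so we interpolate. Choose $\theta\in(0,1)$ with $2\beta c'/c<2-\theta$, and put $u=1/(2-\theta)$. The function
\[\Phi(z)=e^{z^2S/2}\,\E[\sgn(G(1))\,G(z)]\]
is entire. By (\ref{eq:L1}) it is bounded on the strip $u\le\re z\le2u$, and its modulus is at most $2he^{2u^2S}$ on the right edge. By (\ref{eq:L2}) its modulus is at most $\sqrt he^{u^2S}$ on the left edge. As $1=\theta u+(1-\theta)2u$, Hadamard's three-lines theorem gives $|\Phi(1)|\le2h^{1-\theta/2}e^{uS}$. Hence
\[\frac1h\E|G(1)|\le2\exp\Bigl(-\frac\theta2(\ln h-uS)\Bigr)=o(1),\]
uniformly in $x$.

Under $P^x$, the event that $T^*$ has no $\bot$ and decodes to $x$ has probability above $2/3$. So for large $n$ we get $\frac1h\sum_jP^x_j(D(T)=x)>1/2$ for every $x$. But $T$ has the same distribution under $P_j^x$ and under $P_j^{x^j}$. For each $j$, the average of $P_j^x(D(T)=x)$ over $x$ is therefore at most $1/2$. This is a contradiction.
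\end{proof}

\subsection{Above the threshold}
Jakobsen's bound for a single message is tight when an innocent player's message has the distribution that Frank expects to see \cite[Theorem 1]{Jak14}. Noisy leakers can arrange this too: they quote their copies, and the innocent players imitate them using Frank's current beliefs. A quotation then carries little information, but it also costs little suspicion.

It remains to stop each player near $p_i=0$ or $p_i=c$, although nobody knows $p_i$, and to get every bit right. We estimate $p_i$ from a first draft of the secret, and correct the draft at the end.

\begin{prop}\label{prop:above}
Suppose that $\liminf bcn\rho^2/(2\ln n)>1$ and $0<R<C(b,c)$. Then for $h\le\lceil Rn\rceil$ there are risky $(c,\epsilon)$-protocols with $\epsilon\to0$ as $n\to\infty$.
\end{prop}

By adding noise, we can assume that $bcn\rho^2=2\beta\ln n$ for a constant $\beta>1$. Choose $\eta>0$ so small that $c'=c-\eta$ satisfies $\eta<b<c'$, $\beta c'/c>1$ and
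\begin{equation}\label{eq:eta}
R\ln2<(b-\eta)\frac{-\ln(1-c')}{c'}+\ln(1-b).
\end{equation}
Put
\[N=\lceil\rho^{-2}\sqrt{\ln n}\rceil=o(n),\qquad\delta=\frac1{\ln n},\qquad\gamma=4e^{-\eta^2\sqrt{\ln n}/4}.\]
Notice that $h\rho^2=O(\ln n)$, and that $\gamma$ is smaller than every fixed power of $\delta$ for large $n$. We condition on $X=x$ throughout, and all estimates are uniform in $x$.

To \emph{report on bit $j$ with bias $m$}, a leaker says $z=Y_{ij}$, and an innocent player says a random sign $z$ with mean $\rho m$. Nobody will report twice on the same bit. So given the past,
\[\E z=\rho\bigl(m+p_i(x_j-m)\bigr),\]
and the report increases the log-odds $u_i=\ln\frac{p_i}{1-p_i}$ by $\ln\frac{1+\rho zx_j}{1+\rho zm}$. The players keep a public estimate $v_i$ of $u_i$, starting at $\ln\frac b{1-b}$. Let $q_i=1/(1+e^{-v_i})$, and call player $i$ \emph{active} if $\eta<q_i<c'$.

\paragraph{Phase 1.} For $j=1,\dots,h$ we hold a \emph{poll} on bit $j$. If fewer than $N$ players are active, the protocol gives up. Otherwise we set $\theta_j=0$, and the first $N$ active players speak in turn. Player $i$ reports on bit $j$ with bias $m=\tanh\theta_j$, and we add
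\[q_i\rho\bigl(z-(1-q_i)\rho m\bigr)\]
to $\theta_j$. Let $m_j$ be the final value of $\tanh\theta_j$. After the poll, we add $\ln\frac{1+\rho zm_j}{1+\rho zm}$ to $v_i$ for each of the $N$ players, where $z$ was her report and $m$ its bias.

\paragraph{Phase 2.} Every player says ``stay'' or ``leave''. Leakers always stay. An innocent player stays with probability $\min\bigl(1,\frac{q_i(1-c')}{c'(1-q_i)}\bigr)$.

\paragraph{Phase 3.} For each $j$, every player who stayed and was not in poll $j$ reports on bit $j$ with bias $m_j$. Frank's guess for $x_j$ is the sign of the sum of $z-(1-c')\rho m_j$ over these reports.

\medskip
Say that the estimates are \emph{accurate} if $|u_i-v_i|\le\delta$ for all $i$. Let $d_j=x_j-m_j$.

\begin{lemm}\label{lemm:poll}
Condition on a transcript after which poll $j$ starts with accurate estimates, and let $z$ be one of the reports in that poll. For large $n$,
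\[\E d_j^2\le\gamma,\qquad|\E zd_j|=O\bigl(\rho\sqrt\gamma\,(\ln n)^{1/4}\bigr).\]
\end{lemm}
\begin{proof}
Write $y=x_j\theta_j$ and $s=1-\tanh y$. By Lemma \ref{lemm:prod}, a player's value $p=p_i$ does not change between the start of the poll and her turn. So $|p-q|\le\delta$, where $q=q_i>\eta$. Her report changes $y$ by an amount $\Delta y$, whose two possible values are $2q\rho$ apart, and
\begin{equation}\label{eq:drift}
\E\Delta y=q\rho^2\bigl(q+(p-q)s\bigr)\ge\tfrac34q^2\rho^2.
\end{equation}
Hoeffding's lemma gives $\E e^{-\Delta y}\le e^{-\eta^2\rho^2/4}$. At the end of the poll $|d_j|=2/(1+e^{2y})\le2e^{-y/2}$, so $\E d_j^2\le4e^{-N\eta^2\rho^2/4}\le\gamma$.

For the second claim, condition also on the reports before $z$. Let $P_\pm$ be the distribution of the later reports given $z=\pm1$, and let $d_\pm$ be the value of $d_j$ as a function of them. The map $\theta\mapsto\theta-q(1-q)\rho^2\tanh\theta$ is $1$-Lipschitz. So if we feed the same later reports to both runs, their values of $\theta_j$ stay within $2\rho$ of each other.

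This has two consequences. First, $d_-=(1+O(\rho))d_+$, because $\ln(1-\tanh y)$ is $2$-Lipschitz. Second, the conditional means of each later report differ by at most $2\rho^2$, and both are $O(\rho)$. Hence
\[\sum(\sqrt{P_+}-\sqrt{P_-})^2\le\mathrm{KL}(P_+\|P_-)=O(N\rho^4).\]
By Cauchy--Schwarz,
\[|\E_{P_+}d_+-\E_{P_-}d_-|=O(\rho^2\sqrt N+\rho)\bigl(\E_{P_+}d_+^2+\E_{P_-}d_-^2\bigr)^{1/2}.\]
Each value of $z$ has probability $\frac12+O(\rho)$. Thus the conditional mean of $zd_j$ is at most $O(\rho(\ln n)^{1/4})$ times the conditional root mean square of $d_j$ in absolute value. Averaging over the earlier reports finishes the proof.
\end{proof}

\begin{lemm}\label{lemm:phase1}
With probability $1-o(1)$, the estimates are accurate after every poll, the protocol does not give up, and $\sum_jd_j^2\le h\sqrt\gamma$.
\end{lemm}
\begin{proof}
We stop the analysis when Phase 1 ends, when the protocol gives up, or after the first poll that leaves the estimates inaccurate.

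If player $i$ reports $z$ in poll $j$, then $u_i-v_i$ changes by
\[\ln\frac{1+\rho zx_j}{1+\rho zm_j}=\rho zd_j+O(\rho^2|d_j|).\]
By Lemma \ref{lemm:poll}, the conditional means of these changes have absolute values that sum to $O(h\rho^2\sqrt\gamma(\ln n)^{1/4})=o(\delta)$. Their conditional variances sum to $O(\gamma\ln n)$, and each change is $O(\rho)$. By Freedman's inequality, $|u_i-v_i|$ exceeds $\delta$ with probability $o(1/n)$. A union bound gives the first claim. The bound on $\sum_jd_j^2$ follows from Lemma \ref{lemm:poll} and Markov's inequality.

To see that we do not run out of players, consider
\[\Psi=\sum_i-\ln(1-p_i)+\sum_j\phi(x_j\theta_j),\qquad\phi(y)=\ln(1+e^{-2y}),\]
where $\theta_j=0$ until poll $j$ starts. This is the total suspicion plus the total surprisal of the true bits under the public beliefs. Initially $\Psi=-n\ln(1-b)+h\ln2$.

Consider one report, with $p,q,s$ as in the previous proof. The expected increase in $-\ln(1-p)$ is the divergence between the distribution of $z$ and its distribution for an innocent player. This is $\frac12\rho^2p^2s^2+O(\rho^3)$. Next, $\phi'=-s$, $\phi''=s(2-s)$, the third derivative is bounded, and $\E(\Delta y)^2=q^2\rho^2+O(\rho^3)$. By (\ref{eq:drift}), the expected change in $\phi$ is $-\rho^2s^2(pq-\frac12q^2)+O(\rho^3)$. Together,
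\[\E\Delta\Psi=\tfrac12\rho^2s^2(p-q)^2+O(\rho^3)=O(\rho^2\delta^2).\]
There are at most $hN$ reports, and $hN\rho^2=O(n\sqrt{\ln n})$. So the total drift is $o(n)$. The increments are $O(\rho)$, so the martingale part has variance $O(n\sqrt{\ln n})$. Hence, with probability $1-o(1)$, when the analysis stops we have
\begin{equation}\label{eq:budget}
\sum_i-\ln(1-p_i)\le-n\ln(1-b)+h\ln2+o(n).
\end{equation}
Also, $\sum_ip_i$ is a conditional expectation of $\sum_iL_i$. It has variance at most $n$, so it is $bn+o(n)$ with probability $1-o(1)$.

Suppose that these events hold and that the protocol gives up with accurate estimates. The active players and those with $q_i\le\eta$ contribute at most $\eta n+o(n)$ to $\sum_ip_i$. All other players have $p_i\ge c'-\delta$. Since $-\ln(1-p)/p$ is increasing,
\[\sum_i-\ln(1-p_i)\ge(b-\eta)\frac{-\ln(1-c')}{c'}n-o(n).\]
This contradicts (\ref{eq:eta}) and (\ref{eq:budget}).
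\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:above}]
Assume the event in Lemma \ref{lemm:phase1}. A poll changes $v_i$ by $O(\rho)$, and only active players are polled, so Phase 1 ends with $q_i\le c'+O(\rho)$. After Phase 2, the players who left have $p_i=0$, and those who stayed have $p_i=c'+O(\delta)$. Again $\sum_ip_i=bn+o(n)$ with probability $1-o(1)$, so $(b/c'+o(1))n$ players stayed. We condition on such a transcript.

The reports on bit $j$ in Phase 3 are independent by Lemma \ref{lemm:prod}, and there are $(b/c'+o(1))n$ of them. Each satisfies
\[\E\,x_j\bigl(z-(1-c')\rho m_j\bigr)=\rho\bigl(p_i+(c'-p_i)x_jm_j\bigr)=\rho(c'+o(1)).\]
By Hoeffding's inequality, Frank gets bit $j$ wrong with probability at most
\[\exp\bigl(-(1+o(1))bc'n\rho^2/2\bigr)=n^{-\beta c'/c+o(1)}=o(1/n).\]
So he gets all the bits right with probability $1-o(1)$.

Finally, given $L_i$, the change in $u_i$ during Phase 3 is a sum of independent terms $\ln\frac{1+\rho zx_j}{1+\rho zm_j}$. Such a term is $O(\rho|d_j|)$. Its mean is plus or minus a divergence between signs with means $\rho x_j$ and $\rho m_j$, so it is $O(\rho^2d_j^2)$. As $\rho^2\sum_jd_j^2=O(\sqrt\gamma\ln n)$, Hoeffding's inequality shows that $u_i$ increases by more than $\delta$ with probability $o(1/n)$. Thus with probability $1-o(1)$, every player ends with $p_i\le c'+O(\delta)<c$.
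\end{proof}

\begin{theo}\label{theo:risky}
Suppose that $bcn\rho^2/(2\ln n)\to\beta\in[0,\infty]$. The risky capacity is $C(b,c)$ if $\beta>1$, and it is $0$ if $\beta<1$. In particular, it is $C(b,c)$ for every fixed $\rho>0$.
\end{theo}
\begin{proof}
Combine Theorem \ref{theo:jak} with Propositions \ref{prop:below} and \ref{prop:above}.
\end{proof}

The symmetry of the noise is not important for the last statement. Suppose that each leaker sees each bit through an independent use of a fixed channel, whose two output distributions differ. An affine function of the indicator of a suitable event then takes values in $[-1,1]$ and has mean $\rho x_j$, for some $\rho>0$. The leaker can round this number randomly to a sign. So the risky capacity is $C(b,c)$ for every such channel.

\subsection{A fixed number of leakers}\label{sec:fixed}
In the model $\Fixed$, the leakers form a uniformly random set of $l$ players. The number $n$ of players can be chosen freely, and the rate is $h/l$ as $l\to\infty$. For $\rho=1$, the safe and the risky capacity are both $-\log(1-c)/c-\log e$ \cite[Section 4.1]{Jak14}.

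\begin{coro}\label{coro:fixed}
If $\rho=\rho(l)$ satisfies $\liminf cl\rho^2/(2\ln l)>1$, then the risky capacity for $\Fixed$ is $-\log(1-c)/c-\log e$.
\end{coro}
\begin{proof}
We only need to show that a positive rate $R$ below this value is achievable. The value is the limit of $C(b,c)/b$ as $b\to0$. So we can choose $\lambda<1$ and $b<c_0<c$, with $1/b$ an integer, such that $R<\lambda C(b,c_0)/b$ and $\liminf\lambda c_0l\rho^2/(2\ln l)>1$. Take $n=l/b$. The first $n_0=\lfloor\lambda n\rfloor$ players run the protocol from Proposition \ref{prop:above} with limit $c_0$, and the others are silent.

Let $S=\sum_{i\le n_0}L_i$. The distribution of $(L_i)_{i\le n_0}$ under $\Fixed$ has density $w(S)$ with respect to $\Indep_b$, where
\[w(s)=\frac{\Pr(\Bin(n-n_0,b)=l-s)}{\Pr(\Bin(n,b)=l)}.\]
By the local limit theorem, $w=O(1)$ and $\sup_s|w(s+1)-w(s)|=o(1)$. Thus the event that the protocol fails in the $\Indep_b$ sense still has probability $o(1)$ under $\Fixed$.

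Let $p_i$ and $W=\E[w(S)\mid T,X]$ be computed under $\Indep_b$. By Lemma \ref{lemm:prod}, the posterior of a player $i\le n_0$ under $\Fixed$ is
\[p_i\,\E[w(S-L_i+1)\mid T,X]/W\le p_i(1+o(1)/W).\]
Since $W$ is the density of the transcript, the event $W<\kappa$ has probability at most $\kappa$ under $\Fixed$, for any $\kappa>0$ and given any $x$. So with probability $1-o(1)$, all these posteriors are at most $c_0+o(1)$. The silent players all have the same posterior. It is a conditional expectation of $(l-S)/(n-n_0)$, which tends to $b$ in mean.
\end{proof}

\section{Safe leakage}\label{sec:safe}
In \cite{Jak14}, a risky protocol is made safe by letting the leakers act as innocent players whenever somebody is about to become too suspicious. Noisy leakers cannot tell when that happens. We now show that no other method can close the gap. In this section $\rho\in(0,1)$ is fixed, and we put
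\[B=\frac{1+\rho}{1-\rho},\qquad K=\frac{8B^4(B-1)}{1-c}.\]
For $\rho\le1/2$ we have $K=O(\rho)$, with a constant depending only on $c$.

\subsection{Upper bounds}
Because $\rho<1$, a transcript that is possible for one secret is possible for all secrets. In a safe protocol, $p_i(t,x)$ is then at most $c$ for all $x$ simultaneously. If it is close to $c$ at the true secret, then that secret nearly maximises $f_i(t,\cdot)$. The next lemma limits how much such a function can increase in the coordinate directions.

\begin{lemm}\label{lemm:smooth}
Let $w\ge0$ be a non-zero function on $\{-1,1\}^h$, and let $f(x)=\E[w(Y)\mid X=x]$, where $Y$ is a noisy copy of $X$. For every $x$,
\[\sum_j\Bigl(\frac{f(x^j)}{f(x)}-1\Bigr)_+^2\le4B(B-1)\ln\frac{\max f}{f(x)}.\]
\end{lemm}
\begin{proof}
Let $\nu$ be the distribution proportional to $w(y)\Pr(Y=y\mid X=x)$. Put $\lambda_j=\frac{1-\rho x_jy_j}{1+\rho x_jy_j}-1$. Then $\lambda_j>-1$, $|\lambda_j|\le B-1$, and $d_j=\E_\nu\lambda_j$ equals $f(x^j)/f(x)-1$.

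Obtain $x'$ from $x$ by flipping each bit $j$ independently with probability $t_j=(d_j)_+/(2B(B-1))\le1/2$. We use Jensen's inequality, and the bound $\ln(1+a)\ge a-a^2$ for $a\ge-1/2$, to get
\begin{align*}
\ln\frac{\max f}{f(x)}\ge\ln\frac{\E f(x')}{f(x)}&=\ln\E_\nu\prod_j(1+t_j\lambda_j)\\
&\ge\sum_j\bigl(t_jd_j-t_j^2(B-1)^2\bigr)\ge\frac{\sum_j(d_j)_+^2}{4B(B-1)}.\qedhere
\end{align*}
\end{proof}

Fix a safe $r$-round protocol, and let
\[U=\sum_i\E\bigl[p_i(T,X)(c-p_i(T,X))\bigr]\le bcn.\]
This measures how far the players end from the ideal values $0$ and $c$.

Let $T^s$ be the transcript of the first $s$ rounds. For the true secret $x$, define
\[\Lambda_{js}=\frac{\Pr(T^s\mid X=x^j)}{\Pr(T^s\mid X=x)}.\]
Let $\alpha$ and $\alpha'$ be the distributions of the message of player $i$ in round $s$, given $T^{s-1}$ and given $X=x$ or $X=x^j$ respectively. Put
\[\chi_{ijs}=\max\bigl(\chi^2(\alpha\|\alpha'),\chi^2(\alpha'\|\alpha)\bigr),\qquad V_{js}=\sum_i\chi_{ijs}.\]
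Thus $V_{js}$ measures the evidence about bit $j$ in round $s$. The following lemma says that evidence has a price, which falls as Frank becomes more certain of the bit.

\begin{lemm}\label{lemm:price}
$\displaystyle\E\sum_{j,s}\min(1,\Lambda_{j,s-1})V_{js}\le KU$.
\end{lemm}
\begin{proof}
Let $Q_{ij}=g_i(T,X^j)/g_i(T,X)$ and $F(z)=(z-1)_+^2$. If $p_i=0$, then $Q_{ij}=1$. Otherwise $Q_{ij}-1=p_i\bigl(f_i(T,X^j)/f_i(T,X)-1\bigr)$. By safety and Lemma \ref{lemm:prod},
\[\frac{\max_{x'}f_i(T,x')}{f_i(T,X)}\le\frac{c(1-p_i)}{p_i(1-c)}=1+\frac{c-p_i}{p_i(1-c)}.\]
Lemma \ref{lemm:smooth} now gives
\begin{equation}\label{eq:onesided}
\sum_{i,j}\E F(Q_{ij})\le\frac{4B(B-1)}{1-c}\,U.
\end{equation}

We bound the left side from below, one round at a time. Fix $i$, $j$, a pair $\{x,x^j\}$, and a transcript $t$ of $s-1$ rounds. Let $Q=g_i(t,x^j)/g_i(t,x)$, which lies in $[1/B,B]$. Round $s$ multiplies $Q$ by the value of $\omega=\alpha'/\alpha$ at the message of player $i$. Let
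\[I_1=\E_\alpha F(Q\omega)-F(Q),\qquad I_2=\E_{\alpha'}F(1/(Q\omega))-F(1/Q).\]
These are the expected increases in $F$ of the current value of $Q_{ij}$, when the secret is $x$ and $x^j$ respectively. Both are non-negative by convexity. Their sum is $\E_\alpha H(Q\omega)-H(Q)$, where
\[H(z)=(z-1)_+^2+\frac{(1-z)_+^2}{Qz}.\]
This function is continuously differentiable, and $H''\ge2/B$ for $z\ne1$. Hence $I_1+I_2\ge B^{-1}Q^2\chi^2(\alpha'\|\alpha)$. By symmetry, $I_1+I_2\ge B^{-3}\chi_{ijs}$. Therefore
\[\Pr(t\mid x)I_1+\Pr(t\mid x^j)I_2\ge B^{-3}\min\bigl(\Pr(t\mid x),\Pr(t\mid x^j)\bigr)\chi_{ijs}.\]
Multiply by $2^{-h}$, and sum over $t$, $s$ and the unordered pairs. Since $F(1)=0$, the left side becomes $\E F(Q_{ij})$. The right side becomes $\frac12B^{-3}\E\sum_s\min(1,\Lambda_{j,s-1})\chi_{ijs}$. Summing over $i$ and $j$ and using (\ref{eq:onesided}) proves the lemma.
\end{proof}

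\begin{prop}\label{prop:safeupper}
Every safe $r$-round $(c,\epsilon)$-protocol with $\epsilon\le1/10$ satisfies
\[h\le4KU,\qquad h\,\ell_r(h)\le200KU,\qquad(1-\epsilon)h-1\le nC(b,c)-U/2.\]
\end{prop}
\begin{proof}
For the first inequality, we send the messages one at a time, so that each round has only one speaker. This does not change $U$. Let $\pi(\Lambda)=\Lambda/(1+\Lambda)$. Then $\pi(\Lambda_{js})$ is the posterior probability of the wrong value of bit $j$, given $T^s$ and the other bits. It starts at $1/2$.

At the end its expectation is $\E[2a(1-a)]$, where $a$ is the corresponding posterior probability that $X_j=1$. This is at most twice the error probability of the best guess, so it is at most $2\epsilon$. If a round multiplies $\Lambda=\Lambda_{j,s-1}$ by $\omega$, then $\E\omega=1$ and
\[\pi(\Lambda)-\E\pi(\Lambda\omega)=\E\frac{\Lambda^2(\omega-1)^2}{(1+\Lambda)^2(1+\Lambda\omega)}\le\min(1,\Lambda)V_{js}.\]
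Lemma \ref{lemm:price} gives $(\frac12-2\epsilon)h\le KU$, so $h\le4KU$.

For the second inequality, we return to the original rounds. Choose $j$ uniformly at random, and drop it from the notation. Put $M=100KU/h\ge25$ and $W_s=V_1+\dots+V_s$. By Lemma \ref{lemm:price} and Markov's inequality, with probability at least $9/10$ we have $\min(1,\Lambda_{s-1})V_s\le M/10$ for all $s$.

Given $X$ and the past, the messages in a round are independent, and $\E_\alpha[\alpha/\alpha']=1+\chi^2(\alpha\|\alpha')$. So $\Lambda_s^{-1}e^{-W_s}$ is a non-negative supermartingale starting at $1$. With probability at least $9/10$ it never exceeds $10$.

When both events hold, $V_s\le Me^{W_{s-1}}$ for all $s$. Hence $W_1+M\le2M$, and
\[W_s+M\le(2M+1)e^{W_{s-1}}\le e^{W_{s-1}+M}.\]
Writing $\exp^{(r)}$ for the $r$ times iterated exponential, we get that with probability at least $8/10$,
\begin{equation}\label{eq:tower}
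\Lambda_r\ge e^{-W_r}/10\ge2/\exp^{(r)}(2M).
\end{equation}

On the other hand, if $\sum_j\Lambda_{jr}>1$, then the true secret has posterior probability below $1/2$ given $T$. This happens with probability at most $2\epsilon$: either Frank is wrong, or he is right with a guess that was more likely to be wrong. If $\sum_j\Lambda_{jr}\le1$, then at most half of the $\Lambda_{jr}$ exceed $2/h$. So $\Pr(\Lambda_r>2/h)\le7/10$. Together with (\ref{eq:tower}) this gives $h\le\exp^{(r)}(2M)$, and hence $\ell_r(h)\le2M$.

For the third inequality, the function $-\ln(1-p)+p(c-p)/2$ is convex on $[0,c]$. It therefore lies below its chord $-p\ln(1-c)/c$. Since $\E p_i=b$, Theorem \ref{theo:jak} gives $I(X;T)\le nC(b,c)-U/(2\ln2)$. Fano's inequality finishes the proof.
\end{proof}

\subsection{A safe protocol}
Suppose that Frank has a draft $\hat x$ with few errors. Then a leaker can confirm many of its bits and raise little suspicion, since an innocent player can do the same. However, if the draft were very wrong, a long list of confirmations could incriminate her, and a safe protocol must cover that case too. So she first tests the draft against her own copy.

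\begin{lemm}\label{lemm:round}
There is $a=a(b,c)\in(0,1)$ such that the following holds for large $h$. Let $\hat x$ be a public draft, let $1\le m\le(\ln h)^2$, and take $\sqrt h\le n_0\le h^2$ players who have not yet spoken. In one round they can produce a new draft such that:
\begin{enumerate}
\item Each of these players has $p_i\le c$, for every secret and every transcript.
\item If $\hat x$ has at most $h/m$ errors, then the number of errors in the new draft is stochastically at most $\Bin(h,e^{-a\rho n_0m/h})$, apart from an event of probability $o(1/h)$.
\end{enumerate}
\end{lemm}
\begin{proof}
Put $\mu=(1+\rho)/2$, $\tau=m/(2\rho h)$ and $k_0=\mu h-2\rho h/m$. Choose $\lambda\in(0,1]$, depending only on $b$ and $c$, with $1+3\lambda\le\frac{c(1-b)}{b(1-c)}$.

Each player announces a subset of $\{1,\dots,h\}$. An innocent player includes each index independently, with odds $\mu\tau/(1-\tau)$. A leaker \emph{volunteers} with probability $\lambda$. A volunteer computes $J=\{j:Y_{ij}=\hat x_j\}$, and if $|J|\ge k_0$, she includes each element of $J$ independently with probability $\tau$. In all other cases a leaker acts as an innocent player.

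Whatever the secret is, a set $S$ is contained in $J$ with probability at most $\mu^{|S|}$. So a volunteer passes the test and announces $S$ with probability at most $(1-\tau)^{k_0}(\mu\tau/(1-\tau))^{|S|}$. Dividing by the probability that an innocent player announces $S$, we get at most
\[(1-\tau)^{k_0}\Bigl(1+\frac{\mu\tau}{1-\tau}\Bigr)^h\le\exp\bigl(\tau(\mu h-k_0)+O(h\tau^2)\bigr)=e^{1+o(1)}\le3.\]
Thus $f_i\le(1+3\lambda)a_i$, and the first claim follows from Lemma \ref{lemm:prod}.

Now suppose that $\hat x$ has at most $h/m$ errors. Then $\E|J|\ge\mu h-\rho h/m$. By Hoeffding's inequality, all volunteers pass the test except with probability $o(1/h)$, so we may analyse the round without the test. Except with probability $o(1/h)$, the number $k$ of volunteers is at least $b\lambda n_0/2$.

Given $k$ and $X=x$, the numbers $N_j$ of sets containing $j$ are independent. Each is a sum of independent indicators, with
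\[\E N_j=n_0\tau\mu-k\tau\rho\,1_{\hat x_j\ne x_j}+O(n_0\tau^2).\]
The new draft flips bit $j$ if $N_j<n_0\tau(\mu-b\lambda\rho/4)$. It can only be wrong if $N_j$ deviates from its mean in one specified direction by at least $n_0\tau b\lambda\rho/5$. By Chernoff's inequality, this has probability at most $e^{-2an_0\tau\rho^2}=e^{-a\rho n_0m/h}$, for a suitable $a=a(b,c)$.
\end{proof}

\begin{prop}\label{prop:safelower}
Let $\epsilon>0$. For $n$ large and all $r\ge1$, there is a safe $r$-round $(c,\epsilon)$-protocol whenever $\sqrt n\le h\le a\rho n/(16\ell_r(n))$.
\end{prop}
\begin{proof}
Write $\ell_s=\ell_s(h)$, so that $a\rho n/h\ge16\ell_r$. By using fewer rounds, we can assume that $r\le\log^*h$. Then $s+1\le3\ell_{r-s+1}$ for $1\le s\le r$. Put $m_0=1$, and $m_s=2^s\ell_{r-s}$ for $1\le s<r$. These numbers are at most $(\ln h)^2$.

Start with an arbitrary draft. In round $s$, apply Lemma \ref{lemm:round} with $m=m_{s-1}$ and $\lfloor n/2^s\rfloor$ new players. Every player speaks at most once, so the protocol is safe. The exponent in round $s$ is at least
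\[\frac{a\rho n}h\,2^{-s-1}m_{s-1}\ge4\ell_{r-s+1}.\]
For $s<r$ this is at least $\ln(2m_s)$. So by Chernoff's inequality, a draft with at most $h/m_{s-1}$ errors becomes one with at most $h/m_s$ errors, except with probability $o(1/h)$. For $s=r$ the exponent is at least $4\ln h$, so the last draft equals $X$ with probability $1-o(1)$.
\end{proof}

\begin{theo}\label{theo:safe}
For every fixed $\rho\in(0,1)$, the safe capacity lies between
\[\frac{a\rho}{16}\qquad\text{and}\qquad\min\Bigl(4Kbc,\ \frac{8K}{8K+1}\,C(b,c)\Bigr).\]
In particular, it is positive and strictly smaller than the risky capacity. For $\rho\le1/2$ it is $\Theta(\rho)$, with constants depending only on $b$ and $c$.
\end{theo}
\begin{proof}
The lower bound is Proposition \ref{prop:safelower} with $r=\log^*n$. For the upper bounds we use Proposition \ref{prop:safeupper}. Its first inequality gives $h\le4Kbcn$. Its first and third inequalities together give $(1-\epsilon+\frac1{8K})h-1\le nC(b,c)$. Now let $n\to\infty$ and $\epsilon\to0$.
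\end{proof}

\begin{theo}\label{theo:rounds}
Fix $\rho\in(0,1)$ and $0<\epsilon\le1/10$. For large $n$ and all $r\ge1$, the largest $h$ that has a safe $r$-round $(c,\epsilon)$-protocol is $\Theta(n/\ell_r(n))$. The constants depend only on $b$, $c$ and $\rho$. In particular, $\log^*n-O(1)$ rounds are necessary and sufficient to leak $\Omega(n)$ bits safely.
\end{theo}
\begin{proof}
The lower bound is Proposition \ref{prop:safelower}. Proposition \ref{prop:safeupper} gives $h\ell_r(h)\le200Kbcn$, and $\ell_r(n)\le2\ell_r(h)$ whenever $h\ge\sqrt n$. Finally, $\ell_r(n)=O(1)$ if and only if $r\ge\log^*n-O(1)$.
\end{proof}

\section{Open problems}\label{sec:open}
We have not determined the risky capacity at $\beta=1$. For $\Fixed$, we have only shown that the capacity is unchanged above $cl\rho^2=2\ln l$. Our proof that it vanishes below the threshold uses the independence of the leakers, and we do not know whether the threshold is the same in that model.

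We have found the order of the safe capacity, but not its value. The bound on the number of rounds is also only for safe protocols, because Lemma \ref{lemm:smooth} looks at secrets far from the true one. Can a risky protocol reach a positive rate in a single round?

Finally, our leakers make independent mistakes. It would be interesting to know which kinds of shared mistakes they can tolerate, for example when their copies have been passed along a tree of rumours.

\end{document}
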